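# Model Selection under Transfer Learning beyond Nested Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much a source distribution reveals about a target depends on the hypothesis class being fitted. For a nested hierarchy of classes, it is known that source data alone suffice to transfer as well as the smallest well-specified class. Tuning two or more hyperparameters, however, produces classes that are not nested. We ask which families of classes allow a learner to transfer as well as their best well-specified member.

For classification, the answer is a condition on noiseless data: each finite sample should have an interpolant that lies in all the classes able to fit it. We prove that this condition suffices under arbitrary label noise, with only logarithmic loss against a learner that is told the best such class. For classes closed under pointwise limits it is also necessary, even for improper learners and arbitrarily slow rates.

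## 1 Introduction

In transfer learning, a classifier is trained mostly on data from a *source* distribution $P$ and is evaluated on a *target* distribution $Q$. The hypothesis class, or *model*, then plays two roles. It sets the estimation error under $P$, and it decides how the classifier behaves where $P$ has little mass. Two models of the same complexity can both contain the best source classifier and still transfer very differently.

Hanneke, Kpotufe and Mahdaviyeh (2023) studied this effect for a hierarchy $\mathcal H_1\subset\mathcal H_2\subset\cdots$. From $n_P$ source samples, a model $\mathcal H_m$ of complexity $d_m$ yields target excess risk of order

$$\phi(m)\approx \mathcal E_Q(h^*_{P,m})+C_{\rho_m}\left(\frac{d_m}{n_P}\right)^{1/((2-\beta_m)\rho_m)} .\tag{1}$$

Here $h^*_{P,m}$ minimizes the source risk in $\mathcal H_m$, $\beta_m$ measures the source noise, and $\rho_m$ is the *transfer exponent* of the model. They show that the minimum of (1) over all levels cannot be attained adaptively. They also show that (1) can be attained at the first level containing a global source risk minimizer. Their procedure climbs the hierarchy and, with high probability, stops no later than that level.

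This argument needs the models to be totally ordered. Networks indexed by width and margin are not, and neither are the prunings of a decision tree. For in-distribution prediction this is a minor matter, because overshooting one hyperparameter only adds estimation error. Under transfer, the output must belong to the model that transfers well, and the source sample does not say which model that is. We therefore ask:

> *For which families of models can one learner attain (1) for every well-specified model?*

**Main Results.** Call a model *well-specified* if it contains a Bayes classifier for $P$. Call a family *coherent* if, whenever some of its models can interpolate a finite sample, a single interpolant belongs to all of them.

- *Coherence is sufficient.* For a coherent family, there is a learner whose output lies in any given well-specified $\mathcal H_m$ with high probability and has source excess risk $\tilde O((d_m/n_P)^{1/(2-\beta_m)})$. It attains the minimum of (1) over well-specified models, up to logarithms, without target data (Theorem 1). There is no restriction on the number of hyperparameters.

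- *Coherence is necessary.* If a family of closed models is not coherent, every learner exceeds (1) by a gap that does not vanish as $n_P\to\infty$ (Theorem 2).

- *Deleting labels instead of correcting them.* Without noise, Theorem 1 is immediate, since one can return the common interpolant. With noise no individual label can be trusted, and one wrong label can push the interpolant out of a model. Our learner labels the sample by a preliminary classifier, deletes some points, and interpolates the rest. The main technical result is that one can delete enough points to enter the unknown model while paying only the usual estimation error (Theorem 3).

**Related Work.** The closest result is Theorem 2 of Hanneke et al. (2023), described above. It uses the transfer exponents of Hanneke and Kpotufe (2019). Later work treats finer measures of transfer for one class (Hanneke and Kpotufe, 2024) and the limits of adaptation over many sources (Hanneke and Xu, 2026; Chakraborty and Maity, 2026). Kostin et al. (2026) choose among non-nested feature sets using target labels. Ge et al. (2025) obtain out-of-distribution guarantees from a single measure of simplicity, whose sublevel sets are nested. Without distribution shift, Arlot and Bartlett (2011) show that adapting to model-dependent noise exponents is possible for nested models and can fail for non-nested ones.

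Common interpolants generalize the closure algorithm for intersection-closed classes (Natarajan, 1987; Helmbold et al., 1990), which Auer and Cesa-Bianchi (1998) study under malicious noise. For those classes, our requirement is that the output be contained in the Bayes set, as in the subgroup selection problem of Reeve et al. (2023).

Our proof borrows several tools. Shrinking *fragments* of a hidden set by adding random sets is an idea of Alweiss et al. (2021) and Park and Pham (2024). Studying the entropy of unions of independent copies was suggested to us by Gilmer (2022). We also use compression by multiplicative weights (Hardt and Rothblum, 2010), differentiation along an erasure channel (Montanari, 2008), and the information bound on selection bias of Russo and Zou (2016).

**Paper Organization.** Section 2 gives definitions and examples, and Section 3 states the results. Section 4 proves them, using two lemmas that are proved in Appendix A.

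## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** We consider distributions on $\mathcal X\times\{\pm1\}$ and a family $\{\mathcal H_m\}_{m\in\mathcal M}$ of nonempty classes of functions $\mathcal X\to\{\pm1\}$. The risk is $R_P(h)=P(h(X)\ne Y)$. The excess risk $\mathcal E_P(h)$ is measured against the infimum over $\bigcup_m\mathcal H_m$, and likewise for $Q$. Suprema over classes and selections from them are assumed measurable. Logarithms and entropies are in natural units, and $\lesssim$ hides universal constants.

Let $\eta(x)=\mathbb E_P[Y\mid X=x]$. A model is **well-specified** if it contains a classifier $h^*$ with $h^*(X)\eta(X)\ge0$ almost surely under $P$. Such a model has **Bernstein parameters** $C_{\beta_m}\ge1$ and $\beta_m\in[0,1]$ if

$$P(h\ne h^*)\le C_{\beta_m}\,\mathcal E_P(h)^{\beta_m}\qquad\text{for all }h\in\mathcal H_m.$$

The pair $(1,0)$ is always valid.

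**Transfer Setting.** The learner receives $n_P$ i.i.d. samples from $P$ and $n_Q\ge0$ from $Q$. Following Hanneke et al. (2023), $h^*_{P,m}$ denotes a minimizer of $R_P$ in $\mathcal H_m$ with the largest $Q$-risk, assumed to exist. We call $\rho_m>0$ a **transfer exponent** of $\mathcal H_m$, with constant $C_{\rho_m}$, if

$$R_Q(h)-R_Q(h^*_{P,m})\le C_{\rho_m}\big(R_P(h)-R_P(h^*_{P,m})\big)^{1/\rho_m}\qquad\text{for all }h\in\mathcal H_m.\tag{2}$$

**Model Selection Setting.** The complexities must account for the number of models as well as their sizes.

**Assumption 1.** The learner knows integers $d_m\ge1$ such that, for all $d$ and $n$, the class $\mathcal G_d=\bigcup_{m:\,d_m\le d}\mathcal H_m$ produces at most $(n+1)^d$ labelings of any $n$ points.

By Sauer's lemma, VC dimensions serve for a hierarchy. For any countable family one may take $d_m=\mathrm{VC}(\mathcal H_m)+\lceil\log_2(1/\pi_m)\rceil$, where $\pi_m\in(0,1)$ and $\sum_m\pi_m\le1$.

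For a finite, possibly empty, set $S\subset\mathcal X\times\{\pm1\}$, let $\mathcal H_m(S)$ be the set of members of $\mathcal H_m$ consistent with $S$. The model *fits* $S$ if $\mathcal H_m(S)\neq\emptyset$.

**Definition 1.** The family is **coherent** if, for every $S$ fitted by some model, there is a classifier $h_S$ that belongs to $\mathcal H_m(S)$ for every model $m$ that fits $S$.

### 2.2 Examples and Intuition

A hierarchy is coherent: take $h_S$ from the first level that fits $S$. The following families are not nested.

**Example 1 (Width and separation).** On the line, two-layer threshold networks of width $i$ correspond to classifiers with at most $i$ decision boundaries (Hanneke et al., 2023, Example 1). We add a second hyperparameter. For integers $i\ge0$ and $j\ge1$, let $\mathcal H_{i,j}$ consist of the maps $x\mapsto\pm(-1)^{|B\cap(-\infty,x]|}$, where $|B|\le i$ and distinct points of $B$ are at least $1/j$ apart. We can take $d_{i,j}=i+1$.

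Given $S$, choose an interpolant with the smallest possible $j$. Keep one of its boundaries between each pair of consecutive sample points with opposite labels, remove the others, and choose the sign to fit $S$. This minimizes $i$ and $j$ together, so the family is coherent.

**Example 2 (Pruned trees).** Fix a recursive binary partition of $\mathcal X$, such as the dyadic partition of a cube. Each finite pruning defines the model of classifiers that are constant on its leaves. Three times the number of leaves is a valid complexity. A pruning fits $S$ exactly when it splits every cell in which $S$ has both labels. There is thus a smallest pruning that fits $S$, and its model is contained in all the others that do.

**Example 3 (One-sided models).** Identify classifiers with their positive sets. Let $\mathcal C$ have VC dimension $d\ge1$ and be closed under arbitrary intersections, as are closed boxes, conjunctions and linear subspaces. For $A\in\mathcal C$, let $\mathcal H_A=\{h\in\mathcal C:h\subseteq A\}$ and $d_A=d$. Here $h_S$ is the smallest member of $\mathcal C$ containing the positive points of $S$.

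**Example 4 (Feature selection is not coherent).** On $\{0,1\}^2$, let $\mathcal H_j$ be the functions of coordinate $j$. Let $P$ be uniform on $S=\{((0,0),-1),((1,1),+1)\}$. Each model has one interpolant, and the two disagree at $(1,0)$.

Let $Q_j$ be the point mass at $(1,0)$, labeled by the interpolant in $\mathcal H_j$. Under $Q_j$, model $j$ has $\mathcal E_{Q_j}(h^*_{P,j})=0$, $\rho_j=1$ and $C_{\rho_j}=2$. Yet without target data, any learner has excess risk $1$ with probability at least $1/2$ under one of the two targets.

**Remark 1 (A hierarchy cannot replace the family).** Take Example 3 with $\mathcal X=\{0,1,2\}$ and $\mathcal C=\{\emptyset,\{1\},\{2\}\}$. In any hierarchy containing both singletons, one of them, say $\{1\}$, first appears at a level that contains the other. Let $P$ be labeled by $\{1\}$, with mass $1/(4n_P)$ on each of the points $1$ and $2$. Let $Q$ be the point mass at $(2,-1)$. At that level, (2) forces $C_\rho(2n_P)^{-1/\rho}\ge1$, so (1) is vacuous. In contrast, every member of $\mathcal H_{\{1\}}$ has zero target risk.

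**Remark 2 (Why a new procedure is needed).** The direct extension of the nested procedure would intersect all models that contain a nearly optimal hypothesis. Take Example 3 with $\mathcal C=2^{[d]}$, and let $P$ be uniform with all labels positive. If $n_P\le d^2$, each model $\mathcal H_{[d]\setminus\{x\}}$ contains a hypothesis with excess risk $1/d\le d/n_P$. The intersection of these models contains only $\emptyset$, which has risk $1$. Small concessions to many models thus add up to a quadratic sample size.

## 3 Overview of Results

### 3.1 Upper Bound

Fix $n_P\ge1$ and $\delta\in(0,1/3]$. For a well-specified model and a universal constant $C_0$, define

$$\epsilon_m=\left(\frac{C_0\,C_{\beta_m}d_m\log^9(n_P/\delta)}{n_P}\right)^{1/(2-\beta_m)},\qquad \phi(m)=\mathcal E_Q(h^*_{P,m})+C_{\rho_m}\epsilon_m^{1/\rho_m}.$$

**Theorem 1 (Adaptive upper bound).** Let the family be coherent and satisfy Assumption 1. There is a randomized learner $\hat h$, using only the source sample, such that for every $P$ and every well-specified $m$,

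$$\mathbb P\big(\hat h\in\mathcal H_m\ \text{ and }\ \mathcal E_P(\hat h)\le\epsilon_m\big)\ge1-\delta .$$

Consequently, for every $Q$, with probability at least $1-\delta$,

$$\mathcal E_Q(\hat h)\le\inf\{\phi(m): m\text{ is well-specified}\}.$$

The learner needs no Bernstein or transfer parameters. When $d_m$ is comparable to the VC dimension, $\phi(m)$ agrees up to logarithms with the source term of the minimax rate for a known class (Hanneke et al., 2023, Theorem 1, which covers $\rho\ge1$ and $\beta<1$). If target data are available, the hold-out comparison in their Algorithm 2 can be applied to $\hat h$ afterwards.

The first conclusion is of interest even without transfer. In Example 3, it says that a Bayes set in any intersection-closed VC class can be approximated *from inside*, under arbitrary noise, at the usual rate up to logarithms.

**Remark 3 (The Bayes assumption).** For hierarchies, Hanneke et al. (2023) have fewer logarithms and only need the model to contain a risk minimizer over the union of the classes. That weaker assumption does not suffice for coherent families. In the family of Remark 1, let $P$ be uniform on $\{1,2\}$ with positive labels. Both singletons minimize the risk over the union. The only hypothesis in both of their models is $\emptyset$, whose excess risk is $1/2$.

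### 3.2 Adaptivity Gap

An **obstruction** consists of a finite labeled set $S$, finitely many models that fit $S$, and a finite set $U\subseteq\mathcal X$, such that no labeling of $U$ is realized in $\mathcal H_m(S)$ for all of these models.

Suppose each model is closed in the product topology of $\{\pm1\}^{\mathcal X}$, as finite models are. Then an incoherent family has an obstruction. Indeed, for some $S$ the nonempty sets $\mathcal H_m(S)$ have empty intersection. Each of them is the intersection, over finite $U$, of the closed set of functions that agree on $U$ with one of its members. By compactness, finitely many of these closed sets already have empty intersection.

**Theorem 2 (Coherence is necessary).** Suppose the family has an obstruction. There is a source $P$ for which all models of the obstruction are well-specified and the following holds. For all $n_P,n_Q$ and every learner, possibly improper and randomized, there are a target $Q$ and a model $m$ of the obstruction with $\rho_m=1$, $C_{\rho_m}=|S|+1$, and

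$$\mathbb P\left(\mathcal E_Q(\hat h)\ge\mathcal E_Q(h^*_{P,m})+\frac1{|U|\sqrt{n_Q+1}}\right)\ge\frac{4^{-|U|}}{e}.$$

For fixed $n_Q$ and small fixed $\delta$, the transfer guarantee of Theorem 1 therefore fails for all large $n_P$. It still fails if each $\epsilon_m$ is replaced by an arbitrary sequence tending to zero. So for closed models, a bound of the form (1) is attainable either at the known-model rate, up to logarithms, or at no rate at all.

## 4 Analysis

### 4.1 Proofs for Upper Bounds

#### 4.1.1 A deletion problem

We first isolate a finite problem. Fix $n\ge1$ and $b\ge1$. Two objects are known:

- a map $g:2^{[n]}\to2^{[n]}$ that takes at most $e^b$ values and satisfies $g(W)\subseteq W$;
- a collection $\mathcal A$ of at most $e^b$ nonempty subsets of $[n]$.

A **goal** is a collection $\mathcal U\subseteq2^{[n]}$ that is closed under taking supersets and satisfies $g(W)\in\mathcal U$ whenever $W\in\mathcal U$. An **instance** is a triple $\theta=(\mathcal U,D,\mu)$, where $\mathcal U$ is a goal, $D\in\mathcal U$, and $\mu\in[-1,1]^n$ satisfies $\mu_i\le0$ for $i\in D$.

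The instance is unknown. We observe independent signs $Z_1,\dots,Z_n$ with means $\mu_i$, and we want a set $W\in\mathcal U$ with small

$$\mathrm{cost}_\mu(W)=\max\Big\{|A|^{-1/2}\sum_{i\in A\cap W}\mu_i\ :\ A\in\mathcal A,\ \mu\ge0\text{ on }A\Big\}.$$

An empty maximum is $0$. The cost is monotone and subadditive in $W$, is at most $\sqrt n$, and vanishes on subsets of $D$.

In the application, $D$ is the set of points where a preliminary classifier differs from the Bayes classifier. The goal consists of the sets whose deletion lets $\mathcal H_m$ fit the remaining preliminary labels.

**Theorem 3 (Deletion).** Let $\gamma\in(0,1/2]$, and let $V$ be a uniformly random subset of $[n]$, independent of $Z$. There is a randomized rule $W=W(Z,V)$, depending only on $n,b,g,\mathcal A,\gamma$, such that for every instance,

$$\mathbb P(W\notin\mathcal U)\le\gamma,\qquad \mathbb E\,\mathrm{cost}_\mu(W\cap V)\lesssim\sqrt{b\log^7(2n/\gamma)}.$$

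We put a prior on instances and track a *fragment* $T\subseteq D$ whose deletion would complete the goal. Lemma 1 says that deleting $K$ posterior samples of $T$ costs about $\sqrt{KH(T)}$. Lemma 2 says that this deletion reduces the entropy of the fragment to about $b/K$. We can therefore double $K$ repeatedly at the same cost per step.

**Lemma 1 (Cost of posterior samples).** Let $J\subseteq[n]$, $q\in(0,1/4]$ and $K\ge1$. Let $(T,\mu)$ be a finitely valued random pair with $T\subseteq[n]$, $\mu\le0$ on $T$, and $H(T)\le u$. Given $(T,\mu)$, let $(Z_i)_{i\in J}$ be independent signs with means $\mu_i$. Let the observation $O_s$ reveal each pair $(i,Z_i)$, $i\in J$, independently with probability $s$, and let $J'\subseteq J$ be the set of unrevealed indices.

There is an $s\in[q,2q]$ such that the union $W$ of $K$ independent draws from the law of $T$ given $O_s$ satisfies

$$\mathbb E\,\mathrm{cost}_\mu(W\cap J')\le\frac5q\sqrt{Ku+b+1}.$$

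**Lemma 2 (Entropy reduction).** Let $B\subseteq[n]$ be fixed, let $T\subseteq[n]$ be random, and let $k,L\ge1$ be integers. Draw $5kL$ independent copies of $T$, independently of $T$, and let $W$ be their union. From the copies and the law of $T$, one can construct a map $\Phi$ with $\Phi(t)\subseteq t$ such that:

1. For every value of the copies, $H(\Phi(T))\le33L\,(b/k)\log(2n(k+1))$.
2. With probability at least $1-2n2^{-L}$, every goal containing $B\cup T$ contains $B\cup W\cup\Phi(T)$.

**Proof of Theorem 3.** If $b>n$, take $W=[n]$. Otherwise, let $L$ be the smallest positive integer with

$$68\,nL^22^{-L}\le\gamma/(2\sqrt n).$$

Then $L\lesssim\log(2n/\gamma)$ and $2^L\ge4n$. Set $q=1/(4L)$ and $u_j=66L^2b\,2^{-j}$.

*A rule for a given prior.* Fix a finitely supported prior on instances. Given $V$, generate times $\tau_i$ so that they are i.i.d. uniform on $[0,1]$ and $V=\{i:\tau_i>1/2\}$. The rule reveals the signs in order of these times, over $L$ stages. Its *history* records the indices and signs revealed in each stage and the sets it has drawn. All posteriors are conditional on this history only.

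After stage $j$, the history determines a time $t_j$, a set $B_j$, and a function $\theta\mapsto T^j(\theta)\subseteq D$ whose posterior entropy is at most $u_j$. We start from $t_0=0$, $B_0=\emptyset$ and $T^0=g(D)$. Then $H(T^0)\le b\le u_0$ and $B_0\cup T^0\in\mathcal U$.

At the start of stage $j$, condition on the history and let $J$ be the set of unrevealed indices. Given also $\theta$, their signs are independent with means $\mu_i$. Their times are independent and uniform on $(t_{j-1},1]$, independently of the signs. The stage has three steps.

1. Choose $s$ by Lemma 1, applied to the posterior law of $(T^{j-1},\mu)$ with $K=5L2^j$. Reveal the indices with times up to $t_j=t_{j-1}+s(1-t_{j-1})$.
2. Draw $K$ independent sets from the updated posterior law of $T^{j-1}$. Let $W_j$ be their union, and put $B_j=B_{j-1}\cup W_j$.
3. Apply Lemma 2 to this law and these draws, with $B=B_{j-1}$ and $k=2^j$. Put $T^j=\Phi(T^{j-1})$.

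The draws carry no further information about $\theta$, and $\log(2n(2^j+1))\le2L$. Hence the posterior entropy of $T^j$ is at most $u_j$, as required.

Return $W=B_L\cup\hat T$, where $\hat T$ is a posterior mode of $T^L$. A law with entropy at most $u_L$ has an atom of mass at least $e^{-u_L}\ge1-u_L$. Thus $\mathbb P(\hat T\ne T^L)\le u_L$. Together with part 2 of Lemma 2, this gives

$$\mathbb P(W\notin\mathcal U)\le2nL2^{-L}+u_L\le\gamma/2 .$$

Since $t_L\le2qL=1/2$, no index of $V$ is ever revealed. At each stage $Ku_{j-1}=660L^3b$. Moreover, $\hat T$ has zero cost when it equals $T^L\subseteq D$. Lemma 1 and the properties of the cost now give

$$\mathbb E\,\mathrm{cost}_\mu(W\cap V)\le L\cdot20L\sqrt{662L^3b}+\sqrt n\,u_L\le\Gamma:=600\sqrt{bL^7}.$$

*Removing the prior.* Randomized rules from $(Z,V)$ to $W$ form a compact convex subset of a finite-dimensional space. For each instance, the loss

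$$\frac{\mathbb P_\theta(W\notin\mathcal U)}{\gamma}+\frac{\mathbb E_\theta\,\mathrm{cost}_\mu(W\cap V)}{2\Gamma}$$

is linear in the rule. We have shown that every finitely supported prior admits a rule with average loss at most $1$. By the minimax theorem, every finite set of instances admits a rule with loss at most $1$ on each of them. By compactness, one rule does so on all instances. Both terms of the loss are nonnegative, so each is at most $1$. ∎

#### 4.1.2 The learner

Put $\ell=\log(n_P/\delta)$, $N=\lceil\log_2(4/\delta)\rceil$ and $n=\lfloor n_P/(N+1)\rfloor$. Let $\mathcal T_d$ be the collection of sets $\{x:h_1(x)=h_2(x)\ne h_3(x)\}$ with $h_1,h_2,h_3\in\mathcal G_d$.

**Algorithm 1 (Label, delete, interpolate).** Form disjoint batches $0,1,\dots,N$ of $n$ source samples each. Start a list of candidates with $h_\emptyset$. For each $d\in\{1,\dots,n\}$ with $\mathcal G_d\ne\emptyset$, do the following.

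1. With $\alpha=d\ell/n$ and empirical means taken on batch $0$, choose $c\in\mathcal G_d$ to minimize
$$\mathrm{score}(c)=\max_{A\in\mathcal T_d}\frac{-\hat{\mathbb E}[c(X)Y\mathbf 1_A(X)]}{\sqrt{\alpha\hat P(A)}+\alpha}.$$
2. For each other batch $(X_i,Y_i)_{i\le n}$, put $Z_i=c(X_i)Y_i$ and define
$$S(W)=\{(X_i,c(X_i)):i\notin W\},\qquad g(W)=\{i:h_{S(W)}(X_i)\ne c(X_i)\}.$$
Let $\mathcal A$ consist of the nonempty sets $\hat A=\{i:X_i\in A\}$ with $A\in\mathcal T_d$. Draw $V$, and obtain $W$ from Theorem 3 with $b=3d\log(n+1)$ and $\gamma=\delta/(4nN)$. Add $h_{S(W)}$ to the list.

Return a candidate with the smallest empirical risk on batch $0$. If $n=0$, return $h_\emptyset$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class of $\{-1,0,1\}$-valued functions has at most $(j+1)^v$ patterns on any $j$ points, for all $j$. Then, with probability at least $1-\delta'$ over $n$ i.i.d. samples, all its members satisfy

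$$|\mathbb Ef-\hat{\mathbb E}f|\lesssim\sqrt{a\,\mathbb E|f|}+a,\qquad a=\frac{v\log(2n+1)+\log(2/\delta')}{n}.\tag{3}$$

This follows from the inequalities for sets, applied to $\{f=1\}$ and $\{f=-1\}$.

**Proof of Theorem 1.** Fix a well-specified model $m$ and a Bayes classifier $h^*\in\mathcal H_m$.

*Every candidate lies in $\mathcal H_m$.* This is true of $h_\emptyset$, because all models fit the empty sample. Consider a run of step 2, for any $d$, and condition on $c$ and on the points $X_i$.

Some model of complexity at most $d$ contains $c$, and this model fits every $S(W)$. So $h_{S(W)}$ is defined and belongs to $\mathcal G_d$. It follows that $g$ takes at most $e^b$ values. Also $g(W)\subseteq W$ and $|\mathcal A|\le e^b$. Define

$$\mathcal U=\{W:\mathcal H_m\text{ fits }S(W)\},\qquad D=\{i:c(X_i)\ne h^*(X_i)\},\qquad\mu_i=c(X_i)\eta(X_i).$$

The collection $\mathcal U$ is closed under supersets. If $W\in\mathcal U$, coherence gives $h_{S(W)}\in\mathcal H_m$. This classifier is consistent with $S(g(W))$, so $g(W)\in\mathcal U$. Finally, $h^*$ witnesses $D\in\mathcal U$, and almost surely $\mu\le0$ on $D$. Thus $(\mathcal U,D,\mu)$ is an instance, and the $Z_i$ are independent with means $\mu_i$.

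By Theorem 3 and a union bound, all candidates lie in $\mathcal H_m$, except with probability $\delta/4$. If $d_m>n$, then $\epsilon_m\ge1$ for a suitable $C_0$, and the first conclusion follows. From now on take $d=d_m\le n$, let $c$ and $\alpha$ be as in step 1 for this $d$, and put $\alpha'=d\ell^8/n$.

*Three further events.* Each of the following fails with probability at most $\delta/4$.

(a) Some batch has $\mathrm{cost}_\mu(W\cap V)\lesssim\sqrt{d\ell^8}$. Indeed, given batch $0$, the $N$ runs are independent, and each succeeds with probability at least $1/2$ by Theorem 3 and Markov's inequality.

(b) In each of the batches $1,\dots,N$, every $\hat A\in\mathcal A$ satisfies $\sum_{i\in\hat A\cap V}(Z_i-\mu_i)\lesssim\sqrt{d\ell|\hat A|}$. This is Hoeffding's inequality with a union bound, conditional on $c$, $V$ and the $X_i$.

(c) In every batch, (3) holds with $a\lesssim\alpha$ for the functions
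$$\mathbf 1_A(x),\qquad h(x)y\mathbf 1_A(x),\qquad \sigma h(x)y\mathbf 1_A(x),\qquad \mathbf 1\{h(x)\ne y\}-\mathbf 1\{h'(x)\ne y\},$$
where $A\in\mathcal T_d$ and $h,h'\in\mathcal G_d$. Here sample $i$ carries the independent fair bit $\sigma_i=\mathbf 1\{i\in V\}$; the third type is not needed on batch $0$. In particular, $P(A)+\alpha$ and $\hat P(A)+\alpha$ are within constant factors of each other.

Assume that all four events hold.

*Some candidate has small risk.* Let $h$ be the candidate from the batch in (a). Split $\{h\ne h^*\}$ into

$$A_1=\{h=c\ne h^*\},\qquad A_2=\{c=h^*\ne h\}.$$

Both sets belong to $\mathcal T_d$. With $w(A)=\mathbb E_P[|\eta(X)|\mathbf 1_A(X)]$, we have $\mathcal E_P(h)=w(A_1)+w(A_2)$.

Since $\mathbb E[h^*(X)Y\mathbf 1_A(X)]\ge0$ for every $A$, event (c) gives $\mathrm{score}(c)\le\mathrm{score}(h^*)\lesssim1$. Using (c) again,

$$w(A_1)=-\mathbb E[c(X)Y\mathbf 1_{A_1}(X)]\lesssim\sqrt{\alpha P(A_1)}+\alpha .$$

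Next, $\hat A_2\subseteq W$, because $h$ agrees with $c$ on the undeleted points. Also $\mu\ge0$ on $\hat A_2$. Events (a) and (b) therefore give

$$\frac1n\sum_{i\in\hat A_2\cap V}Z_i\lesssim\sqrt{\alpha'\hat P(A_2)}.$$

The left side is the empirical mean of $\sigma c(x)y\mathbf 1_{A_2}(x)$, a function with expectation $w(A_2)/2$. By (c), $w(A_2)\lesssim\sqrt{\alpha'P(A_2)}+\alpha'$. Adding the two bounds,

$$\mathcal E_P(h)\lesssim\sqrt{\alpha'P(h\ne h^*)}+\alpha'.\tag{4}$$

*The final choice.* The output $\hat h$ has empirical risk at most that of $h$ on batch $0$. By (c) and (4), the quantity $z=\max\{\mathcal E_P(\hat h),\mathcal E_P(h)\}$ satisfies

$$z\lesssim\sqrt{\alpha'\big(P(\hat h\ne h^*)+P(h\ne h^*)\big)}+\alpha'\lesssim\sqrt{\alpha'C_{\beta_m}z^{\beta_m}}+\alpha'.$$

The last step uses that both classifiers belong to $\mathcal H_m$. As $z\le1$, this implies $z^{2-\beta_m}\lesssim C_{\beta_m}\alpha'$. Since $n\gtrsim n_P/\ell$, we obtain $z\le\epsilon_m$.

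By (2), $\mathbb P(\mathcal E_Q(\hat h)\le\phi(m))\ge1-\delta$ for each well-specified $m$. The numbers $\phi(m)$ are deterministic, so the same holds for their infimum. ∎

### 4.2 Proofs for Lower Bounds

**Proof of Theorem 2.** Let $P$ be uniform on $S$. If $S$ is empty, let $P$ have fair random labels instead. In both cases, every model of the obstruction is well-specified, and its source risk minimizers are exactly $\mathcal H_m(S)$. Any other member has source excess risk at least $1/|S|$. Hence (2) holds with $\rho_m=1$ and $C_{\rho_m}=|S|+1$ for every target supported on $U$.

Let $Q_0$ be uniform on $U$ with fair random labels. Run the learner on samples from $P$ and $Q_0$. For some $f\in\{\pm1\}^U$, the event $E=\{\hat h|_U=f\}$ has probability at least $2^{-|U|}$. Choose a model $m$ of the obstruction such that $f$ is not realized in $\mathcal H_m(S)$.

Put $\lambda=(n_Q+1)^{-1/2}$, and let $Q$ be uniform on $U$ with $\mathbb E_Q[Y\mid X=x]=-\lambda f(x)$. Each disagreement with $f$ lowers the $Q$-risk by $\lambda/|U|$. Therefore, on $E$,

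$$R_Q(\hat h)\ge R_Q(h^*_{P,m})+\lambda/|U|.$$

If $n_Q=0$, the probability of $E$ is unchanged. Otherwise, Cauchy–Schwarz gives

$$4^{-|U|}\le\mathbb P_{Q_0}(E)^2\le\mathbb P_Q(E)\left(\mathbb E_Q\Big[\Big(\frac{dQ_0}{dQ}\Big)^2\Big]\right)^{n_Q}=\frac{\mathbb P_Q(E)}{(1-\lambda^2)^{n_Q}}\le e\,\mathbb P_Q(E).\qquad∎$$

## Conclusion

Adaptive transfer over well-specified models depends on the existence of common interpolants, and nesting is only one way to obtain them. When they exist, neither label noise nor the number of hyperparameters costs more than logarithmic factors beyond the usual complexities.

Our learner is defined through a finite minimax problem and is not computationally efficient, and we have not optimized the power of the logarithm. The lower bound concerns guarantees that, like (1), have coefficient one on $\mathcal E_Q(h^*_{P,m})$. Example 4 shows that some families admit no finite coefficient. We leave open which incoherent families admit a larger one at the optimal rate.

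## Appendix A: Remaining Upper-Bound Proofs

### A.1 Proof of Lemma 1

*Choice of $s$.* Let $M=J\setminus J'$ be the revealed set. The function $F(s)=I(T;O_s)=\mathbb E_M\,I(T;Z_M)$ is a polynomial in $s$ with values in $[0,u]$ on $[0,1]$. By the mean value theorem, $F'(s)\le u/q$ for some $s\in[q,2q]$. Fix this $s$. Differentiating in each inclusion probability and using the chain rule gives

$$F'(s)=\sum_{i\in J}\mathbb E_M\,I(T;Z_i\mid Z_{M\setminus\{i\}})\ge\mathbb E_M\sum_{i\in J\setminus M}I(T;Z_i\mid Z_M).\tag{5}$$

Let $\bar\mu=\mathbb E[\mu\mid O_s]$, and define the seminorm $\|v\|_W=\max_{A\in\mathcal A}|A|^{-1/2}|\sum_{i\in A\cap W}v_i|$. By Cauchy–Schwarz,

$$\mathrm{cost}_\mu(W\cap J')\le\Big(\sum_{i\in W\cap J'}(\bar\mu_i)_+^2\Big)^{1/2}+\big\|(\mu-\bar\mu)\mathbf 1_{J'}\big\|_W.\tag{6}$$

*The first term.* For $i\in J'$, the mean of $Z_i$ given $O_s$ is $\bar\mu_i$. Its mean given $(O_s,T)$ is at most $0$ whenever $i\in T$. By Pinsker's inequality, two signs with means $a$ and $a'$ have relative entropy at least $(a-a')^2/2$. So (5) yields

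$$\mathbb E\sum_{i\in T\cap J'}(\bar\mu_i)_+^2\le2u/q .$$

Each posterior draw has the same joint law with $O_s$ as $T$ does. Summing over the $K$ draws and using Jensen's inequality, the first term of (6) has expectation at most $\sqrt{2Ku/q}\le\sqrt{Ku}/q$.

*The second term.* Define

$$\xi_i=\begin{cases}\mu_i,&i\in J',\\ -\frac{1-s}{s}Z_i,&i\in M,\\ 0,&i\notin J.\end{cases}$$

Then $(\mu-\bar\mu)\mathbf 1_{J'}=\xi-\mathbb E[\xi\mid O_s]$. Given $O_s$, the set $W$ is independent of $\xi$. By Jensen's inequality, the second term of (6) has expectation at most $2\,\mathbb E\|\xi\|_W$.

Given $\mu$, the $\xi_i$ are independent, centered, and bounded by $1/s$ in absolute value. For a fixed set $W_0$ and $A\in\mathcal A$, the sum $\zeta=|A|^{-1/2}\sum_{i\in A\cap W_0}\xi_i$ is thus sub-Gaussian with variance proxy $s^{-2}$. This implies $\mathbb E\exp(s^2\zeta^2/4)\le\sqrt2$. Summing over $A$ gives $\mathbb E\exp(s^2\|\xi\|_{W_0}^2/4)\le\sqrt2\,e^b$.

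Apply the Donsker–Varadhan inequality to the joint law of $(W,\xi)$ and the product of its marginals:

$$\frac{s^2}4\,\mathbb E\|\xi\|_W^2\le I(W;\xi)+b+\log\sqrt2\le Ku+b+1 .$$

Here $I(W;\xi)\le H(W)\le Ku$, because $W$ is a function of $K$ sets, each distributed as $T$. The second term of (6) therefore has expectation at most $(4/q)\sqrt{Ku+b+1}$. Adding the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

Throughout, $t$ ranges over the support of $T$. We start with a compression step.

**Claim.** Let $G\subseteq[n]$ be jointly distributed with $T$, with $I(T;G)\le b/k$. Put $\psi_t(x)=\mathbb P(x\in G\mid T=t)$. There is a map $\Psi$ such that

$$\{x:\psi_t(x)>1/2\}\subseteq\Psi(t)\subseteq\{x:\psi_t(x)>1/4\},\qquad H(\Psi(T))\le33\,\frac bk\log(2n(k+1)).$$

*Proof.* Let $p^t$ be the law of $G$ given $T=t$. Initialize $p$ to the marginal law $p_0$ of $G$. While some $x$ has $|\psi_t(x)-p(x\in G)|>1/8$, take the smallest such $x$ and let $\sigma$ be the sign of $\psi_t(x)-p(x\in G)$. Record $(x,\sigma)$, reweight $p$ by $\exp(\sigma\mathbf 1\{x\in G\}/2)$, and normalize.

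By Hoeffding's lemma, each update changes $\mathrm{KL}(p^t\|p)$ by

$$-\frac\sigma2\psi_t(x)+\log\mathbb E_p\,e^{\sigma\mathbf 1\{x\in G\}/2}\le-\frac1{16}+\frac1{32}=-\frac1{32}.$$

The process therefore stops after at most $32\,\mathrm{KL}(p^t\|p_0)$ updates. Averaged over $T$, the record has length at most $32\,I(T;G)\le32b/k$. With the final $p$, set $\Psi(t)=\{x:p(x\in G)>3/8\}$. This set satisfies both inclusions and is determined by the record.

Giving each record of length $j$ the weight $\frac k{k+1}(2n(k+1))^{-j}$ defines a probability distribution on records. Since entropy is at most cross-entropy,

$$H(\Psi(T))\le\log(1+1/k)+32\,\frac bk\log(2n(k+1)).$$

As $b\ge1$, the claim follows. ∎

*Removing frequent points.* Call $x$ *frequent* if $\mathbb P(x\in T)>1/(4k)$. Let $B^1$ be the union of $B$ and the first $4kL$ copies. It contains every frequent point, except with probability at most $ne^{-L}$. In that exceptional case set $\Phi\equiv\emptyset$. Otherwise, put $F_1(t)=t\setminus B^1$ and use the remaining copies in $L$ rounds of $k$ each.

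*One round.* Before round $r$, the copies used so far determine a set $B^r\supseteq B^1$ and a map $F_r$ with $F_r(t)\subseteq t\setminus B^r$. Condition on those copies, and let $T_1,\dots,T_k$ be the copies of round $r$. Define

$$G_r(t)=g\Big(B^r\cup F_r(t)\cup\bigcup_{j=1}^kF_r(T_j)\Big),\qquad B^{r+1}=B^r\cup\bigcup_{j=1}^kT_j,\qquad F_{r+1}(t)=G_r(t)\setminus B^{r+1}.$$

Since $g$ returns a subset of its argument, $F_{r+1}(t)\subseteq F_r(t)$. A goal that contains $B^r\cup F_r(t)$ also contains $G_r(t)$, and hence contains $B^{r+1}\cup F_{r+1}(t)$. By induction,

$$\text{every goal containing }B\cup t\text{ contains }B\cup W\cup F_{L+1}(t).\tag{7}$$

The set $G=G_r(T)$ is a symmetric function of the $k+1$ i.i.d. sets $T,T_1,\dots,T_k$. Their independence and this symmetry give

$$(k+1)\,I(T;G)\le I(T,T_1,\dots,T_k;G)\le H(G)\le b.$$

Apply the Claim to obtain $\Psi_r$, and put $\Phi_r(t)=\Psi_r(t)\setminus B^r$. This map depends only on the copies used before round $r$.

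We check that $\Phi_r(t)\subseteq t$. Suppose $x\notin t\cup B^r$. Then $x\in G_r(t)$ requires $x\in T_j$ for some $j$. As $x$ is not frequent, $\psi_t(x)\le k\cdot\frac1{4k}=\frac14$, and so $x\notin\Psi_r(t)$.

*Combining the rounds.* Define $\Phi(t)=\bigcup_{r\le L}\Phi_r(t)\subseteq t$. The entropy bound of the Claim holds in each round, for every value of the earlier copies. Subadditivity of entropy proves part 1.

For part 2, fix $t$ and $x$. Say that $x$ is *pending* before round $r$ if it lies in $F_r(t)$ but in none of $\Phi_1(t),\dots,\Phi_{r-1}(t)$. A point that is not pending never becomes pending again.

Suppose $x$ is pending before round $r$, so that $x\notin B^r$. If $x\in\Phi_r(t)$, it stops being pending. Otherwise $x\notin\Psi_r(t)$. In that case, conditionally on the earlier copies, $x$ belongs to $F_{r+1}(t)\subseteq G_r(t)$ with probability at most $\psi_t(x)\le1/2$.

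Hence $x$ is still pending after $L$ rounds with probability at most $2^{-L}$. A union bound over $x$ shows that $F_{L+1}(T)\subseteq\Phi(T)$, except with probability $n2^{-L}$. On this event, (7) and closure under supersets give the conclusion of part 2. The total failure probability is at most $ne^{-L}+n2^{-L}\le2n2^{-L}$. ∎
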